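\documentclass[oneside,english]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Curvature, Torsion and Stability in Hilbert Space]
{Curvature and Torsion Criteria for Stability of\\ Linear Time-Invariant Systems in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $\dot r(t)=Ar(t)$, where $A$ has a bounded inverse and generates a strongly continuous semigroup on a real Hilbert space. We prove that (i) if the curvature of the trajectory has a positive lower limit as $t\to+\infty$ for all initial values in a non-empty open subset of $D(A^2)$, then every $C^2$ solution is bounded; (ii) if the curvature tends to infinity on such a set, then every $C^2$ solution tends to zero. Rates of growth of curvature, up to exponential ones, give uniform rates of decay. For groups without real spectrum these conditions are also necessary. Torsion gives the criteria (i) and (ii) for $D(A^3)$ and $C^3$ solutions, unless the spectrum of $A$ is a single positive number, and this exception cannot be removed. For every higher Frenet curvature both criteria fail.
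\end{abstract}

\maketitle

\section{Introduction}

When $A$ is a matrix, the stability of $\dot r(t)=Ar(t)$ is decided by its eigenvalues and Jordan blocks. Linear evolution equations, such as heat, wave and delay equations, have the same form, with $A$ an unbounded operator on a Hilbert space. In this setting the eigenvalue test is lost. The spectrum may lie in a half-plane $\re\lambda\leqslant-c<0$ while solutions grow exponentially \cite{Zabczyk}, even solutions with any prescribed finite number of derivatives \cite{Wrobel}.

Wang, Sun, Song, Cao and Zhang \cite{W1} proposed tests that refer only to the shape of trajectories. In dimensions two and three they deduced stability from the limiting behaviour of curvature or torsion. These tests were extended to $\R^n$ in \cite{W2} for curvature and in \cite{W3} for torsion, and \cite{W3} also treats all higher curvatures when $A$ is diagonalizable over $\R$. The proofs calculate with the Jordan canonical form. A different use of curvature, to exclude periodic orbits of ordinary differential equations, appears in \cite{McCluskey}.

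This paper determines which of the curvature tests remain valid in Hilbert space. Throughout, $H$ is a real Hilbert space, and
\begin{equation}\label{system}
\dot r(t)=Ar(t)
\end{equation}
is a system in which $A$ generates a strongly continuous semigroup $T(t)$ on $H$. We call $A$ \emph{invertible} if it has a bounded inverse. In that case $H_j=D(A^j)$ carries the norm $\|x\|_j=\|A^jx\|$. The solutions of class $C^j$ are those with $r(0)\in H_j$, so curvature is defined on $H_2$ and torsion on $H_3$. The zero solution is \emph{$H_j$-stable} if every $C^j$ solution is bounded, and \emph{asymptotically $H_j$-stable} if every $C^j$ solution tends to zero.

A \emph{rate function} is a positive non-increasing function $m$ on $[0,+\infty)$ for which $m(t)/m(t+1)$ is bounded. It is \emph{subexponential} if this quotient tends to $1$. We prove four theorems.

\begin{thm}\label{thm curv}
Suppose that $A$ is invertible, and $E$ is a non-empty open subset of $H_2$. Let $\kappa(t)$ be the curvature of the trajectory $r(t)$ of \eqref{system}.\\
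$(1)$ If $\liminf\limits_{t\to+\infty}\kappa(t)>0$ for all $r(0)\in E$, then the zero solution is $H_2$-stable;\\
$(2)$ if $\lim\limits_{t\to+\infty}\kappa(t)=+\infty$ for all $r(0)\in E$, then the zero solution is asymptotically $H_2$-stable;\\
$(3)$ if $m$ is a rate function and $\liminf\limits_{t\to+\infty}m(t)\kappa(t)>0$ for all $r(0)\in E$, then there is a constant $C$ such that $\|r(t)\|\leqslant Cm(t)\|r(0)\|_2$ for all $r(0)\in H_2$ and $t\geqslant0$.
\end{thm}

\begin{thm}\label{thm conv}
Suppose that $A$ generates a strongly continuous group and has no real spectrum. Then each of the three conclusions of Theorem \ref{thm curv} is equivalent to its hypothesis, and implies that hypothesis for all $r(0)\in H_2\setminus\{0\}$.
\end{thm}

\begin{thm}\label{thm tors}
Suppose that $A$ is invertible, its spectrum does not consist of a single positive number, and $E$ is a non-empty open subset of $H_3$. Let $\tau(t)$ be the torsion of the trajectory $r(t)$ of \eqref{system}.\\
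$(1)$ If $\liminf\limits_{t\to+\infty}\tau(t)>0$ for all $r(0)\in E$, then the zero solution is $H_3$-stable;\\
$(2)$ if $\lim\limits_{t\to+\infty}\tau(t)=+\infty$ for all $r(0)\in E$, then the zero solution is asymptotically $H_3$-stable;\\
$(3)$ if $m$ is a subexponential rate function and $\liminf\limits_{t\to+\infty}m(t)\tau(t)>0$ for all $r(0)\in E$, then there is a constant $C$ such that $\|r(t)\|\leqslant Cm(t)\|r(0)\|_3$ for all $r(0)\in H_3$ and $t\geqslant0$.
\end{thm}

\begin{thm}\label{thm high}
Let $\kappa_k(t)$ be the $k$th Frenet curvature, so that $\kappa_1=\kappa$ and $\kappa_2=\tau$. In each of the following cases there is a system \eqref{system} with $A$ invertible, and an open dense set $E\subseteq H_{k+1}$, such that $\lim\limits_{t\to+\infty}\kappa_k(t)=+\infty$ for all $r(0)\in E$:\\
$(1)$ $k\geqslant3$ is arbitrary, $T(t)$ is a group with $\|T(t)\|\leqslant1$ for $t\geqslant0$, and no solution starting in $E$ tends to zero;\\
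$(2)$ $k\geqslant2$ is arbitrary, $A$ has $k-1$ distinct positive eigenvalues, and every solution starting in $E$ grows exponentially.
\end{thm}

Thus curvature and torsion, the two invariants used in \cite{W1}, are exactly the Frenet curvatures that give such criteria in Hilbert space. The case $k=2$ of Theorem \ref{thm high}(2) shows that the spectral exception for torsion is needed.

The hypotheses of \cite{W1,W2,W3} use an upper limit and a set of positive Lebesgue measure, whereas ours use a lower limit and an open set. Section \ref{sec ex} shows that Theorem \ref{thm curv} becomes false with an upper limit, with a set of full Gaussian measure, or with $H_1$-stability as its conclusion. For eventually differentiable semigroups our theorems give ordinary Lyapunov stability in $H$ (Remark \ref{rem diff}).

If $A$ is bounded, then $\kappa_k(t)\leqslant\|A\|/\|\dot r(t)\|$, and statements (1)--(3) follow at once for every $k$. For unbounded $A$ no such inequality is available, and we assume no stability, compactness or smoothing in advance. Instead we use the fact that time averages of a trajectory are again trajectories. Applying the hypothesis to the averages at all small scales simultaneously gives an inequality that bounds all of them. Plancherel's theorem then combines the scales without a loss of derivatives.

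Section \ref{sec pre} fixes notation, and Section \ref{sec av} estimates the averages. Theorems \ref{thm curv} and \ref{thm conv} are proved in Section \ref{sec curv}, Theorem \ref{thm tors} in Section \ref{sec tors}, and Theorem \ref{thm high} in Section \ref{sec high}. Examples and conclusions follow in Sections \ref{sec ex} and \ref{sec con}. Two analytic lemmas are proved in the appendices.

\section{Preliminaries}\label{sec pre}

We use the basic theory of semigroups as in \cite{EN}. Spectra and resolvents refer to the complexification $H_\C$. A complex Hilbert space appearing in an example is regarded as a real one, with inner product $\re\langle\cdot,\cdot\rangle$. Fix $\omega>0$ such that $\e^{(1-\omega)t}\|T(t)\|$ is bounded, and put
\[
M=\sup_{0\leqslant s\leqslant4}\|T(s)\|,\qquad R(\xi)=(\omega+i\xi-A)^{-1}\quad(\xi\in\R).
\]
The operators $R(\xi)$ are uniformly bounded. For $w\in D(A)$ and $\lambda\in\C$ we have
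\begin{equation}\label{duhamel}
T(s)w-\e^{\lambda s}w=\int_0^s\e^{\lambda(s-\sigma)}T(\sigma)(A-\lambda)w\,d\sigma .
\end{equation}
The letters $C$ and $c$ denote positive constants that may change from line to line. In Sections \ref{sec av}--\ref{sec tors} they depend only on $A$, $m$ and $E$, and any further dependence is shown by a subscript.

\begin{rem}\label{rem diff}
By the uniform boundedness principle, $H_j$-stability is equivalent to $\sup_{t\geqslant0}\|T(t)A^{-j}\|<+\infty$. This is Lyapunov's $\varepsilon$--$\delta$ condition, with the initial value measured in $H_j$. If $T(t_1)H\subseteq D(A)$ for some $t_1>0$, then $AT(t_1)$ is bounded and $T(t+jt_1)=T(t)A^{-j}(AT(t_1))^j$. In that case (asymptotic) $H_j$-stability is the same as (asymptotic) stability in $H$.
\end{rem}

For a vector $u$ in the domain of the required power of $A$, put $V_0(u)=1$ and
\[
V_j(u)=\|u\wedge Au\wedge\dots\wedge A^{j-1}u\|,\qquad d_j(u)=\min_P\|P(A)u\|,
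\]
where $P$ runs over the monic real polynomials of degree $j$. Thus $V_j(u)$ is the volume of a parallelotope, $d_0(u)=V_1(u)=\|u\|$, and $V_{j+1}(u)=V_j(u)d_j(u)$.

\begin{defn}[cf.\ \cite{Gluck}]
Let $r(0)\in H_{k+1}$ and $u=\dot r(t)$. The $k$th curvature of the trajectory is
\begin{equation}\label{def k}
\kappa_k(t)=\frac{V_{k-1}(u)V_{k+1}(u)}{V_1(u)V_k(u)^2}=\frac{d_k(u)}{\|u\|\,d_{k-1}(u)}
\end{equation}
if $V_k(u)\neq0$, and $\kappa_k(t)=0$ otherwise. In particular, $\kappa=V_2/V_1^3$ and $\tau=V_3/V_2^2$.
\end{defn}

For bounded $A$ we have $d_k\leqslant\|A\|d_{k-1}$, which gives the inequality mentioned in the introduction.

\begin{lem}\label{lem rec}
Let $m$ be a rate function, and let $f\geqslant0$ be locally bounded on $[0,+\infty)$. Suppose that $f(t+1)\leqslant Cm(t)+\theta f(t)$ for large $t$, where $\theta\geqslant0$ and $\theta\limsup_{t\to+\infty}m(t)/m(t+1)<1$. Then $f/m$ is bounded.
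\end{lem}

\begin{proof}
The function $g=f/m$ is locally bounded, and satisfies $g(t+1)\leqslant C'+\theta'g(t)$ for large $t$, with $\theta'<1$.
\end{proof}

The next lemma is a version of the Plancherel argument behind the Gearhart--Pr\"uss theorem (cf.\ \cite[Theorem V.1.11]{EN}). Its proof is in Appendix \ref{app A}.

\begin{lem}\label{lem plan}
There is a constant $C$ such that every bounded operator $Q$ commuting with all $T(t)$ satisfies $\|T(1)Q\|\leqslant C\sup_{\xi\in\R}\|QR(\xi)\|$.
\end{lem}

\section{Relationship Between a Trajectory and Its Averages}\label{sec av}

In Sections \ref{sec av}--\ref{sec tors}, $A$ is invertible.

\subsection{Averaging Operators}

We use a classical infinite convolution (cf.\ \cite[Section 1.3]{Hormander}). Let $\nu$ be the distribution of $\sum_{j\geqslant0}2^{-j}(X_j+X_j')$, where all $X_j,X_j'$ are independent and uniform on $[0,1]$. For $0<h\leqslant1$ put
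\[
U_h=\int_0^1T(hs)\,ds,\qquad \Psi_h=\int_0^4T(hs)\,d\nu(s),\qquad \psi(\zeta)=\int_0^4\e^{\zeta s}\,d\nu(s),
\]
with the operator integrals taken in the strong sense. Then
\begin{equation}\label{selfsim}
\Psi_h=U_h^2\Psi_{h/2},\qquad (hA)^jU_h^2=(T(h)-I)^jU_h^{2-j}\quad(j=0,1,2).
\end{equation}
In particular,
\begin{equation}\label{bern}
h\|A\Psi_hu\|\leqslant C\|\Psi_{h/2}u\|\qquad(u\in H).
\end{equation}

\begin{lem}\label{lem eig}
Let $0<h\leqslant1$, $\lambda\in\C$ and $\zeta=h\lambda$, with $|\zeta|\leqslant1$. For $w\in D(A)_\C$, the vectors
\[
T(h)w-\e^\zeta w\qquad\text{and}\qquad(hA)^j\Psi_hw-\zeta^j\psi(\zeta)w\quad(j=0,1,2)
\]
have norm at most $Ch\|(A-\lambda)w\|$.
\end{lem}

\begin{proof}
By \eqref{duhamel}, $\|T(hs)w-\e^{\zeta s}w\|\leqslant Ch\|(A-\lambda)w\|$ for $0\leqslant s\leqslant4$. By \eqref{selfsim}, $(hA)^j\Psi_h$ is the integral of $T(hs)$ against a measure on $[0,4]$ of total variation at most $4$. The integral of $\e^{\zeta s}$ against this measure is $\zeta^j\psi(\zeta)$.
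\end{proof}

The following lemma takes the place of \eqref{bern} when we deal with torsion.

\begin{lem}\label{lem vol}
For $u\in D(A)$ and $0<h\leqslant1$,
\begin{align}
V_3(U_h^2u)&\leqslant Ch^{-3/2}V_2(u)^{3/2},\label{vol1}\\
\|u\|\,V_3(U_h^2u)&\leqslant Ch^{-1}V_2(u)^2.\label{vol2}
\end{align}
\end{lem}

\begin{proof}
Write $Au=\alpha u+f$, where $\alpha\in\R$ and $\|f\|=d_1(u)$. We first show that
\begin{equation}\label{line}
\dist(T(s)u,\R u)\leqslant Cs\,d_1(u)\qquad(0\leqslant s\leqslant2).
\end{equation}
If $\e^{\alpha s}\leqslant M+1$, this follows from \eqref{duhamel}. Otherwise choose $s'\in(0,s)$ with $\e^{\alpha s'}=M+1$. Then \eqref{duhamel} gives
\[
\|u\|\leqslant\|\e^{\alpha s'}u-T(s')u\|\leqslant M(M+1)s\,d_1(u),
\]
and \eqref{line} follows from $\|T(s)u\|\leqslant M\|u\|$.

Put $v_j=(hA)^jU_h^2u$ for $j=0,1,2$. By \eqref{selfsim}, $v_j$ is the integral of $T(s)u$ against a real measure on $[0,2h]$ of total variation at most $4$. Hence the component of $v_j$ along $u$ has norm at most $C\|u\|$, and its orthogonal component has norm at most $C\rho$, where $\rho=\min\{\|u\|,hd_1(u)\}$. Each non-zero term in the expansion of $v_0\wedge v_1\wedge v_2$ contains at most one component along $u$. Therefore
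\[
h^3V_3(U_h^2u)=\|v_0\wedge v_1\wedge v_2\|\leqslant C\|u\|\rho^2.
\]
Since $V_2(u)=\|u\|d_1(u)$, the bounds $\rho^2\leqslant\|u\|^{1/2}(hd_1(u))^{3/2}$ and $\rho^2\leqslant(hd_1(u))^2$ give \eqref{vol1} and \eqref{vol2}, respectively.
\end{proof}

\subsection{Estimates at All Scales}

Let $k\in\{1,2\}$, let $m$ be a rate function, and let $E\subseteq H_{k+1}$ be open and non-empty. We consider the condition
\begin{equation}\label{hyp}
\liminf_{t\to+\infty}m(t)\kappa_k(t)>0\qquad\text{for all }r(0)\in E.
\end{equation}

\begin{lem}\label{lem baire}
Assume \eqref{hyp}. There are $t_0\geqslant0$, $h_0\in(0,1]$, and a closed ball $\mathcal B\subseteq H_{k+1}$ with centre $x_0$ and radius $\delta>0$, such that
\begin{equation}\label{unif}
V_k(u)^{4-k}\leqslant Cm(t)V_{k+1}(u),\qquad u=\Pi\,T(t)Ax,
\end{equation}
whenever $x\in\mathcal B$, $t\geqslant t_0$, and $\Pi$ is the integral of $T(s)$ against a probability measure on $[0,4h_0]$.
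\end{lem}

\begin{proof}
For $n\geqslant1$, let $F_n$ be the set of $x\in H_{k+1}$ such that
\[
V_k(T(t)Ax)^{4-k}\leqslant n\,m(t)V_{k+1}(T(t)Ax)\qquad\text{for all }t\geqslant n.
\]
These sets are closed and cover $E$. By Baire's theorem, some $F_n$ contains a closed ball, whose centre and radius we write as $x_0$ and $2M\delta$. Take $t_0=n$, and choose $h_0\leqslant1$ so that $\|T(s)x_0-x_0\|_{k+1}\leqslant M\delta$ for $0\leqslant s\leqslant4h_0$. For $x\in\mathcal B$ we then have $\|\Pi x-x_0\|_{k+1}\leqslant2M\delta$, so $\Pi x\in F_n$.
\end{proof}

We keep $t_0$, $h_0$ and $\mathcal B$ fixed from now on. A vector-valued quadratic form $q$ satisfies
\begin{equation}\label{polar}
2q(x)=q(x_0+x)+q(x_0-x)-2q(x_0),
\end{equation}
so a bound for $q$ on any ball gives a bound on the unit ball.

\begin{prop}\label{prop scale}
Assume \eqref{hyp}. For $x\in H_{k+1}$, $t\geqslant t_0$ and $0<h\leqslant h_0$,
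\begin{equation}\label{area}
h^3V_2(\Psi_hT(t)Ax)\leqslant Cm(t)^2\|x\|_{k+1}^2.
\end{equation}
If $k=1$, we also have
\begin{equation}\label{speed}
h\|\Psi_hT(t)Ax\|\leqslant Cm(t)\|x\|_2.
\end{equation}
\end{prop}

\begin{proof}
Fix $x\in\mathcal B$ and $t\geqslant t_0$, and put $u=T(t)Ax$.

\emph{Case $k=1$.} The function $\phi(h)=h\|\Psi_hu\|$ is bounded on $(0,h_0]$. By \eqref{unif}, $\|\Psi_hu\|^2\leqslant Cm(t)\|A\Psi_hu\|$. Together with \eqref{bern}, this gives
\[
\phi(h)^2\leqslant Cm(t)\,\phi(h/2).
\]
Taking the supremum over $h$, we obtain $\sup\phi\leqslant Cm(t)$. This holds for every $x\in\mathcal B$, so \eqref{speed} follows by linearity. Then \eqref{area} follows from \eqref{speed} and \eqref{bern}.

\emph{Case $k=2$.} The function $\phi(h)=h^3V_2(\Psi_hu)$ is bounded on $(0,h_0]$. By \eqref{unif}, \eqref{selfsim} and \eqref{vol1},
\[
\phi(h)^2\leqslant Cm(t)h^6V_3(U_h^2\Psi_{h/2}u)\leqslant Cm(t)\,\phi(h/2)^{3/2}.
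\]
Hence $\sup\phi\leqslant Cm(t)^2$. Since $\Psi_hu\wedge A\Psi_hu$ is a quadratic form in $x$, \eqref{polar} gives \eqref{area}.
\end{proof}

\section{Curvature}\label{sec curv}

\subsection{From Averages to Trajectories}

Estimate \eqref{area} is uniform in the scale $h$, but gives no decay that could be summed over dyadic scales. The following proposition avoids such a sum. It will be used for both curvature and torsion.

\begin{prop}\label{prop glue}
Assume \eqref{hyp}, and suppose that for every $h\in(0,h_0]$,
\begin{equation}\label{low}
\|\Psi_hT(t)A^{-k}\|\leqslant C_h\,m(t)\qquad(t\geqslant t_0).
\end{equation}
Then $\|T(t)A^{-k-1}\|\leqslant Cm(t)$ for all $t\geqslant0$.
\end{prop}

\begin{proof}
Put $Q(t)=T(t)A^{-k-1}$. We claim that for every $\Lambda\geqslant\max\{\omega,1/h_0\}$,
\begin{equation}\label{claim}
\sup_{\xi\in\R}\|Q(t)R(\xi)\|\leqslant C_\Lambda m(t)+C\Lambda^{-1}\|Q(t)\|\qquad(t\geqslant t_0).
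\end{equation}
Granting this, Lemma \ref{lem plan} gives $\|Q(t+1)\|\leqslant C_\Lambda m(t)+C\Lambda^{-1}\|Q(t)\|$. Taking $\Lambda$ large and applying Lemma \ref{lem rec} proves the proposition.

To prove \eqref{claim}, fix $\eta\in(0,1]$ such that $|\psi(\zeta)|\geqslant1/2$ for $|\zeta|\leqslant\eta$. For a unit vector $z\in H_\C$, put
\[
\lambda=\omega+i\xi,\qquad x=A^{-k-1}R(\xi)z,\qquad w=T(t)x=Q(t)R(\xi)z.
\]
Then $\|x\|_{k+1}\leqslant C$ and $\|(A-\lambda)w\|\leqslant\|Q(t)\|$.

\emph{Case 1: $|\xi|\leqslant\Lambda$.} Take $h=\eta/(2\Lambda)$, so that $h\leqslant h_0$ and $|h\lambda|\leqslant\eta$. By Lemma \ref{lem eig} and \eqref{low},
\[
\tfrac12\|w\|\leqslant\|\Psi_hw\|+Ch\|Q(t)\|\leqslant C_\Lambda m(t)+C\Lambda^{-1}\|Q(t)\|.
\]

\emph{Case 2: $|\xi|>\Lambda$.} Take $h=\eta/|\lambda|$, $\zeta=h\lambda$ and $\varepsilon=h\|Q(t)\|$. Then $h\leqslant1/\Lambda\leqslant h_0$, $\re\zeta>0$, and $\eta/2\leqslant|\im\zeta|\leqslant1$. Write $w=w_1+iw_2$ with $w_1,w_2\in H$. After multiplying $z$ by the unimodular number that maximizes $\|w_1\|$, we have $w_1\perp w_2$ and $\|w_1\|\geqslant\|w_2\|$. Put
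\[
x'=\re\frac{x}{\zeta\psi(\zeta)},\qquad y=h\Psi_hT(t)Ax'.
\]
Since $\|x'\|_{k+1}\leqslant C$, estimate \eqref{area} gives $\|y\wedge hAy\|\leqslant Cm(t)^2$. By Lemma \ref{lem eig},
\[
y=w_1+O(\varepsilon),\qquad hAy=(\re\zeta)w_1-(\im\zeta)w_2+O(\varepsilon).
\]
It follows that
\begin{equation}\label{ellipse}
\|w_1\|\,\|w_2\|\leqslant C\big(m(t)^2+\varepsilon\|w\|+\varepsilon^2\big).
\end{equation}
The same lemma gives
\[
T(h)w_2=(\im\e^\zeta)w_1+(\re\e^\zeta)w_2+O(\varepsilon).
\]
Since $|\im\e^\zeta|\geqslant\sin(\eta/2)$, we get $\|w_1\|\leqslant C(\|w_2\|+\varepsilon)$. Combining this with \eqref{ellipse}, we obtain
\[
\|w\|^2\leqslant2\|w_1\|^2\leqslant C\big(m(t)^2+\varepsilon\|w\|+\varepsilon^2\big).
\]
Hence $\|w\|\leqslant C(m(t)+\varepsilon)$, which proves \eqref{claim}.
\end{proof}

\subsection{Results}

\begin{proof}[Proof of Theorem \ref{thm curv}]
For $k=1$, estimate \eqref{speed} gives \eqref{low}. Thus (3) follows from Proposition \ref{prop glue}, and (1) is the case $m\equiv1$.

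Under the hypothesis of (2), part (1) shows that $T(t)A^{-2}$ is uniformly bounded. Hence
\[
Z=\{x\in H_2:T(t)x\to0\text{ in }H\}
\]
is a closed subspace of $H_2$. If $r(0)\in E\cap H_4$, then $\ddot r$ is bounded. As $\kappa\leqslant\|\ddot r\|/\|\dot r\|^2$ and $\kappa\to+\infty$, we get $\dot r\to0$, and so $r=A^{-1}\dot r\to0$. The set $E\cap H_4$ is dense in $E$. Therefore $Z$ contains the open set $E$, and $Z=H_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm conv}]
Both $A$ and $-A$ are generators, and the resolvent is continuous on $\R$. Hence
\[
\|(\mu-A)^{-1}\|\leqslant\frac{C}{1+|\mu|},\qquad\|A(\mu-A)^{-1}\|\leqslant C\qquad(\mu\in\R).
\]
The second bound gives $d_1(u)\geqslant c\|Au\|$ for $u\in D(A)$. For $x\in H_2$ and $\mu>0$, the identity
\[
Ax=\mu A(\mu-A)^{-1}x-(\mu-A)^{-1}A^2x
\]
gives $\|Ax\|\leqslant C(\mu\|x\|+\mu^{-1}\|A^2x\|)$. Optimizing in $\mu$ yields the well-known inequality of Landau--Kallman--Rota type \cite{KR},
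\begin{equation}\label{KR}
\|Ax\|^2\leqslant C\|x\|\,\|A^2x\|.
\end{equation}
If $r(0)\in H_2\setminus\{0\}$, then $r(t)$ and $\dot r(t)$ never vanish, and
\begin{equation}\label{lower}
\kappa(t)=\frac{d_1(\dot r(t))}{\|\dot r(t)\|^2}\geqslant c\,\frac{\|\ddot r(t)\|}{\|\dot r(t)\|^2}\geqslant\frac{c}{\|r(t)\|}.
\end{equation}
This proves the three converse implications.
\end{proof}

\section{Torsion}\label{sec tors}

For $k=2$, Proposition \ref{prop scale} bounds only an area. To obtain \eqref{low}, we must rule out trajectories that grow while staying nearly straight.

\subsection{Positive Eigenvalues}

\begin{lem}\label{lem pos}
Assume \eqref{hyp} with $k=2$. If $A$ has an eigenvalue $\lambda>0$, then its spectrum is $\{\lambda\}$.
\end{lem}

\begin{proof}
Let $Av=\lambda v$, where $v\in H$ and $\|v\|=1$. Fix an integer $N\geqslant1$ and put $h=h_0/N$. For $t\geqslant t_0$, $0\leqslant j\leqslant N$ and $x\in H_3$, define
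\[
u_j(x)=U_h^{2j}T(t)Ax,\qquad q_j(x)=u_j(x)\wedge Au_j(x),\qquad\beta_j(t)=\sup_{\|x\|_3\leqslant1}\|q_j(x)\|.
\]
Lemma \ref{lem baire} applies to each $\Pi=U_h^{2j}$. By \eqref{unif}, \eqref{vol2} and $m(t)\leqslant m(0)$,
\begin{equation}\label{gain}
\|u_j(x)\|\,\|q_{j+1}(x)\|^2\leqslant C_N\beta_j(t)^2\qquad(x\in\mathcal B,\ j<N).
\end{equation}

Let $\|x-x_0\|_3\leqslant\delta/2$ and $\sigma=\delta/(2\|v\|_3)$. The points $x-\sigma v$, $x$ and $x+\sigma v$ lie in $\mathcal B$. Since $\|u_j(v)\|\geqslant\lambda\e^{\lambda t}$, we have $\|u_j\|\geqslant\sigma\lambda\e^{\lambda t}/2$ at two of these points at least. At those two points, \eqref{gain} gives $\|q_{j+1}\|\leqslant C_N\e^{-\lambda t/2}\beta_j(t)$. The map $s\mapsto q_{j+1}(x+sv)$ is affine, because $q_{j+1}(v)=0$. So the same bound, with a larger constant, holds at $x$. By \eqref{polar}, $\beta_{j+1}(t)\leqslant C_N\e^{-\lambda t/2}\beta_j(t)$. As $\beta_0(t)\leqslant C\e^{2\omega t}$, we conclude that
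\begin{equation}\label{super}
\beta_N(t)\leqslant C_N\,\e^{(2\omega-N\lambda/2)t}\qquad(t\geqslant t_0).
\end{equation}

Suppose that the spectrum contains a point other than $\lambda$. The connected set $\C\setminus\{\lambda\}$ then meets both the spectrum and the resolvent set, so it contains a boundary point $\mu$ of the spectrum. Then $\mu\neq0$, and $\mu$ is an approximate eigenvalue: there are unit vectors $z_l\in D(A)_\C$ with $(A-\mu)z_l\to0$. Moreover,
\[
\gamma=\liminf_{l\to\infty}\|v\wedge z_l\|>0.
\]
Otherwise a subsequence of $z_l$ would converge to a non-zero multiple of $v$, and the closedness of $A$ would give $\mu=\lambda$.

For $x\in H_3$ we have
\[
q_N(v+x)-q_N(v)-q_N(x)=u_N(v)\wedge(A-\lambda)u_N(x).
\]
This expression is linear in $x$ and has norm at most $C\beta_N(t)\|x\|_3$, with $C$ now depending also on $\lambda$. The bound for the right-hand side extends to complex $x$. Take $x=A^{-3}z_l$, and let $l\to\infty$ with $t$ fixed. Using \eqref{duhamel} and $A^{-1}z_l-\mu^{-1}z_l\to0$, we obtain
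\[
\gamma\,\lambda\,\frac{|\mu-\lambda|}{|\mu|^2}\left|\frac{\e^{h\mu}-1}{h\mu}\right|^{2N}\e^{(\lambda+\re\mu)t}\leqslant C\beta_N(t).
\]
Choose $N$ so large that $h|\mu|<2\pi$ and $2\omega-N\lambda/2<\lambda+\re\mu$. Letting $t\to+\infty$ contradicts \eqref{super}.
\end{proof}

\subsection{Nearly Straight Trajectories}

\begin{lem}\label{lem straight}
Suppose that $A$ has no positive eigenvalue, and put $a=\|A^{-1}\|^{-1}$. Let $y(t)$ be a $C^1$ solution of \eqref{system}, and let $\rho>0$. If $V_2(y(t))\leqslant a\rho^2/2$ for all $t\geqslant t_1$, then
\[
\|y(t)\|\leqslant\max\big\{\rho,\ \e^{-a(t-t_1)/2}\|y(t_1)\|\big\}\qquad(t\geqslant t_1).
\]
In particular, $V_2(y(t))\to0$ implies $y(t)\to0$.
\end{lem}

\begin{proof}
On the set $J=\{t\geqslant t_1:\|y(t)\|>\rho\}$, put $v=y/\|y\|$ and $\alpha=\frac{d}{dt}\log\|y\|$. Then
\[
Av=\alpha v+\dot v,\qquad\|\dot v\|=V_2(y)/\|y\|^2\leqslant a/2.
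\]
Since $\|Av\|\geqslant a$, the continuous function $\alpha$ satisfies $|\alpha|\geqslant a/2$ on $J$.

Suppose that $\alpha>0$ at some point of $J$. Then $\|y\|$ increases for as long as $t$ remains in $J$, and hence forever. So $\|y\|$ grows exponentially, $\dot v$ decays exponentially, and $v(t)$ converges to a unit vector $v_\infty$. Along a sequence of times tending to infinity, $1/\alpha$ tends to some $\beta\geqslant0$. From
\[
\alpha^{-1}v=A^{-1}v+\alpha^{-1}A^{-1}\dot v
\]
we get $A^{-1}v_\infty=\beta v_\infty$. Thus $\beta>0$, and $1/\beta$ is a positive eigenvalue of $A$, a contradiction.

Therefore $\alpha\leqslant-a/2$ on $J$. It follows that $t\in J$ implies $[t_1,t]\subseteq J$, and integrating $\alpha$ gives the estimate.
\end{proof}

\subsection{Results}

\begin{proof}[Proof of Theorem \ref{thm tors}]
In all three parts, Lemma \ref{lem pos} shows that $A$ has no positive eigenvalue.

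For (3), fix $h\in(0,h_0]$ and let $y(t)=\Psi_hT(t)Ax$, where $\|x\|_3\leqslant1$. By \eqref{area} and the monotonicity of $m$, we have $V_2(y(s))\leqslant C_hm(t)^2$ for $s\geqslant t\geqslant t_0$. Apply Lemma \ref{lem straight} with $t_1=t$, and take the supremum over $x$. This gives
\[
\|\Psi_hT(t+1)A^{-2}\|\leqslant C_hm(t)+\e^{-a/2}\|\Psi_hT(t)A^{-2}\|.
\]
Since $m$ is subexponential, Lemma \ref{lem rec} gives \eqref{low}. Now (3) follows from Proposition \ref{prop glue}, and (1) is the case $m\equiv1$.

For (2), let $r(0)\in E\cap H_6$. By (1), $\dddot r$ is bounded. Since $V_3(\dot r)\leqslant V_2(\dot r)\|\dddot r\|$, we have $\tau V_2(\dot r)\leqslant\|\dddot r\|$, and hence $V_2(\dot r)\to0$. Lemma \ref{lem straight} gives $\dot r\to0$, so $r\to0$. By (1), the initial values in $H_3$ whose solutions tend to zero form a closed subspace. It contains a dense subset of $E$, and therefore equals $H_3$.
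\end{proof}

\section{Higher Curvatures}\label{sec high}

We add to a system of dimension $k-1$ a decaying component whose direction turns faster and faster. The $k$th curvature detects this component, however small it is.

Let $B$ generate a semigroup $S(t)$ of injective contractions on a non-zero real Hilbert space $K$. For $y\in D(B)\setminus\{0\}$ define the angular speed
\[
\Omega(y)=\min_{\mu\in\R}\frac{\|(B-\mu)y\|}{\|y\|}.
\]
Let $F$ be an invertible normal real matrix of size $k-1$, with distinct eigenvalues whose real parts exceed $-1$. Put
\[
H=\R^{k-1}\oplus K,\qquad A=F\oplus(B-I).
\]
Then $A$ is invertible. Let $E$ be the set of $(a_0,b_0)\in H_{k+1}$ such that $a_0$ is a cyclic vector of $F$ and $b_0\neq0$. This set is open and dense in $H_{k+1}$. In this section, constants may depend on the initial value.

\begin{lem}\label{lem split}
For every $r(0)\in E$ there are $b\in D(B)\setminus\{0\}$ and $c>0$ such that
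\[
\kappa_k(t)\geqslant c\,\frac{\Omega(S(t)b)}{\|\dot r(t)\|}\qquad(t\geqslant0).
\]
\end{lem}

\begin{proof}
Write $B'=B-I$ and $u=\dot r(t)=(u_1,u_2)$, so that $u_1=\e^{tF}Fa_0$ and $u_2=\e^{-t}S(t)B'b_0$. Let $\chi$ be the characteristic polynomial of $F$, and put $b=\chi(B')B'b_0$. The roots of $z\chi(z)$ lie in the resolvent set of $B'$, so $b\neq0$. Hence $y=\chi(B')u_2=\e^{-t}S(t)b$ is non-zero.

On the real polynomials $p$ of degree at most $k-2$, the expression $\|p(F)Fa_0\|$ is a norm. Since $\|\e^{-tF}\|\leqslant\e^t$, all such $p$ satisfy
\[
\|p(B')u_2\|\leqslant C\e^{-t}\|p(F)Fa_0\|\leqslant C\|p(F)u_1\|.
\]
Divide a monic polynomial $P$ of degree $k-1$ or $k$ as $P=q\chi+p$. Then $P(A)u=(p(F)u_1,\ q(B')y+p(B')u_2)$, and therefore $\|q(B')y\|\leqslant C\|P(A)u\|$. This gives
\[
d_{k-1}(u)\geqslant c\|y\|>0,\qquad d_k(u)\geqslant c\,\Omega(y)\|y\|.
\]
Also $V_{k-1}(u)>0$, because $u_1$ is cyclic, and $d_{k-1}(u)\leqslant\|\chi(A)u\|=\|y\|$. The lemma follows from \eqref{def k}.
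\end{proof}

\subsection{Case 1}

\begin{prop}\label{prop berg}
There is a strongly continuous group $S(t)$ on a non-zero Hilbert space, contractive for $t\geqslant0$, such that $\Omega(S(t)b)\to+\infty$ for every $b\in D(B)\setminus\{0\}$.
\end{prop}

\begin{proof}
Let $K$ be the space of square integrable holomorphic functions on the connected open set
\[
G=\{z\in\C:\im z>1,\ -2<\re z<-1/\im z\}.
\]
It contains $1/z$. Let $S(t)$ be multiplication by $\e^{tz}$, so that $B$ is multiplication by $z$.

Fix $b\in D(B)\setminus\{0\}$ and $Y>1$. The integral of $|\e^{tz}b|^2$ over $G\cap\{\im z\leqslant Y\}$ is at most $\e^{-2t/Y}\|b\|^2$. Its integral over the non-empty open set $G\cap\{\re z>-1/(2Y)\}$ is at least $c\,\e^{-t/Y}$, where $c>0$ by the identity theorem. Hence the proportion of $\|S(t)b\|^2$ carried by $\{\im z>Y\}$ tends to $1$. Since $|z-\mu|\geqslant\im z$ for real $\mu$, we get $\liminf\Omega(S(t)b)\geqslant Y$.
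\end{proof}

\subsection{Case 2}

To conceal an unstable eigenvalue, the angular speed must grow exponentially.

\begin{prop}\label{prop casc}
There is a strongly continuous semigroup $S(t)$ of injective contractions on a non-zero Hilbert space such that
\[
\liminf_{t\to+\infty}\e^{-t/12}\,\Omega(S(t)b)\geqslant1\qquad\text{for every }b\in D(B)\setminus\{0\}.
\]
\end{prop}

We take the right shift, with a norm built from cascades of resonant filters. For $n\geqslant2$ and a complex function $b\in L^2_{\mathrm{loc}}[0,+\infty)$, put
\[
\alpha_n=(1-5i)n,\qquad G_nb(x)=4n\int_0^x\e^{-\alpha_ns}\,b(x-s)\,ds.
\]
By Young's inequality, $G_n$ has norm at most $4$ on $L^2(0,L)$ for $0<L\leqslant+\infty$. The following lemma is proved in Appendix \ref{app B}.

\begin{lem}\label{lem amp}
If $f\in L^2(0,3)$ and $0$ belongs to the essential support of $f$, then $\|G_n^nf\|_{L^2(0,3)}\geqslant(3/2)^n$ for all large $n$.
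\end{lem}

\begin{proof}[Proof of Proposition \ref{prop casc}]
Write $|b|_n$ for the norm of $b$ in $L^2(0,12\log n)$. Let $K$ consist of all $b\in L^2_{\mathrm{loc}}[0,+\infty)$ with
\[
\|b\|^2=\sum_{n\geqslant2}25^{-n}\sum_{j=0}^n|G_n^jb|_n^2<+\infty.
\]
This space contains $L^2(0,+\infty)$, embeds continuously in $L^2_{\mathrm{loc}}$, and is complete by Fatou's lemma. Put $S(t)b(x)=b(x-t)$, extending $b$ by zero to $x<0$. The shift is injective, commutes with $G_n$, and does not increase any $|\cdot|_n$. By dominated convergence it is a strongly continuous semigroup of contractions on $K$. On $K$ we have $G_n=4n(\alpha_n-B)^{-1}$.

Fix $b\in D(B)\setminus\{0\}$ and let $y=S(t)b$. For $\mu\in\R$ and $j\geqslant1$,
\[
G_n^j(B-\mu)y=(\alpha_n-\mu)G_n^jy-4nG_n^{j-1}y.
\]
Define non-negative numbers $X_n$ and $W_n$ by
\[
X_n^2=\sum_{j=1}^n|G_n^jy|_n^2,\qquad W_n^2=\sum_{j=1}^n|G_n^j(B-\mu)y|_n^2.
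\]
As $|\alpha_n-\mu|\geqslant5n$, we have $W_n\geqslant5nX_n-4n(X_n+|y|_n)$. Since $y$ vanishes on $(0,t)$, we have $X_n=0$ unless $n>\e^{t/12}$. Hence $X_n\leqslant4|y|_n+\e^{-t/12}W_n$ for every $n$. Minkowski's inequality and minimization over $\mu$ give
\begin{equation}\label{casc}
\|y\|\leqslant5Z(t)+\e^{-t/12}\,\Omega(y)\|y\|,\qquad\text{where }Z(t)^2=\sum_{n\geqslant2}25^{-n}|y|_n^2.
\end{equation}
It remains to prove that $Z(t)/\|y\|\to0$.

Let $x_*$ be the smallest point of the essential support of $b$, and put $N=\e^{(t+x_*)/12}$. We have
\[
Z(t)^2=\int_{x_*}^{+\infty}|b(x)|^2w(x+t)\,dx,\qquad w(x)=\sum_{n>\e^{x/12}}25^{-n}.
\]
The weight $w(x)$ lies between two positive constant multiples of $25^{-\exp(x/12)}$. For $x\geqslant x_*$ we have $\e^{(x+t)/12}-\e^{x/12}\geqslant N-\e^{x_*/12}$. Thus $w(x+t)\leqslant C25^{-N}w(x)$, and $Z(t)\leqslant C5^{-N}$.

For a lower bound on $\|y\|$, take $n=\lceil\e^{1/4}N\rceil$, so that $12\log n\geqslant t+x_*+3$. Apply Lemma \ref{lem amp} to $f(x)=b(x+x_*)$. For large $t$,
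\[
\|y\|\geqslant5^{-n}|G_n^ny|_n\geqslant5^{-n}\|G_n^nf\|_{L^2(0,3)}\geqslant(3/10)^n.
\]
Finally, $\e^{1/4}\log(10/3)<1.55<\log5$. Hence $Z(t)/\|y\|\to0$, and \eqref{casc} proves the proposition.
\end{proof}

\subsection{Results}

\begin{proof}[Proof of Theorem \ref{thm high}]
For (1), take $B$ from Proposition \ref{prop berg}. Let $F$ be the direct sum of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and a diagonal matrix with $k-3$ distinct entries in $(-1,0)$. Then $T(t)$ is a group, contractive for $t\geqslant0$. In particular $\dot r$ is bounded, and Lemma \ref{lem split} gives $\kappa_k\to+\infty$ on $E$. For $r(0)\in E$, the component of $r(t)$ in the rotation plane has constant non-zero norm.

For (2), take $B$ from Proposition \ref{prop casc}, and let $F$ be diagonal with $k-1$ distinct entries in $(0,1/24)$. Then $\|\dot r(t)\|\leqslant C\e^{t/24}$, so Lemma \ref{lem split} gives $\kappa_k(t)\geqslant c\,\e^{t/24}$ for large $t$, whenever $r(0)\in E$. The component $\e^{tF}a_0$ of such a solution grows exponentially.
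\end{proof}

\section{Examples}\label{sec ex}

The first two examples illustrate the criteria. The other three concern the sharpness of their statements. Examples 3 and 4 use direct sums of matrices, in the manner of \cite{Zabczyk}.

\subsection*{Example 1 (Theorems \ref{thm curv} and \ref{thm tors})}

Consider $w_t=w_{xx}-5w$ in $L^2(0,\pi)$ with Dirichlet conditions. The three largest eigenvalues are $-6$, $-9$ and $-14$. On the open set where the first three Fourier coefficients of the initial value are non-zero, $V_1(\dot r)$, $V_2(\dot r)$ and $V_3(\dot r)$ are asymptotic to positive multiples of $\e^{-6t}$, $\e^{-15t}$ and $\e^{-29t}$. Hence $\kappa(t)\sim c_1\e^{3t}$ and $\tau(t)\sim c_2\e^t$. Either theorem, together with Remark \ref{rem diff}, gives asymptotic stability in $L^2$.

\subsection*{Example 2 (Theorem \ref{thm conv})}

Consider $w_{tt}=\Delta w-b(x)w_t$ on a bounded domain with Dirichlet conditions, as a system in the energy space. Let $\mu_1$ be the first eigenvalue of $-\Delta$, and let $b$ be real with $\|b\|_\infty<2\sqrt{\mu_1}$. The coefficient $b$ may change sign, so the energy need not decrease. The operator $A$ generates a group and has compact resolvent. A real eigenvalue $\lambda$ would give a function $w\neq0$ with
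\[
\int|\nabla w|^2+(\lambda^2+\lambda b)w^2\,dx=0,
\]
which is impossible, because $\mu_1+\lambda^2-|\lambda|\,\|b\|_\infty>0$. Therefore all $C^2$ solutions tend to zero if and only if all non-zero ones have curvature tending to infinity.

Suppose in addition that $b\geqslant0$ and that $A$ has no imaginary spectrum. For a bounded semigroup on a Hilbert space without imaginary spectrum, and $\alpha>0$, the theorem of Borichev and Tomilov \cite{BT} states that $\|(i\xi-A)^{-1}\|=O(|\xi|^\alpha)$ if and only if $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$. By the semigroup law and \eqref{KR}, the latter is equivalent to $\|T(t)A^{-2}\|=O(t^{-2/\alpha})$. So this resolvent estimate holds exactly when the radius of curvature of every non-zero $C^2$ trajectory is $O(t^{-2/\alpha})$.

\subsection*{Example 3 (The space $H_2$ and the open set)}

On $\ell^2(\C^2)$ let
\[
A=\bigoplus_{n\geqslant1}A_n,\qquad A_n=\begin{pmatrix}i\xi_n-n^{-2}&1\\0&i\xi_n-n^{-2}\end{pmatrix},\qquad\xi_n\geqslant4.
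\]
We have $\|A_n-i\xi_n\|\leqslant2$, so Theorem \ref{thm conv} and \eqref{lower} apply. Each block is asymptotically stable, and $\sup_{t\geqslant0}\|\e^{tA_n}\|$ is comparable to $n^2$.

If $\xi_n=4n$, then $T(t)A^{-2}$ is uniformly bounded and tends strongly to zero, while $T(t)A^{-1}$ is not uniformly bounded. Thus $\kappa\to+\infty$ on $H_2\setminus\{0\}$, but the zero solution is not $H_1$-stable.

If $\xi_n=4$, then $A$ is bounded and the zero solution is unstable. Nevertheless $r(t)\to0$, and hence $\kappa(t)\to+\infty$, for every non-zero $r(0)=(x_n)$ with $\sum n^4\|x_n\|^2<+\infty$. These vectors have full measure for the non-degenerate centred Gaussian measure with covariance $\bigoplus n^{-6}I$.

\subsection*{Example 4 (The lower limit)}

On $\ell^2(\C^2)$ let
\[
A=\bigoplus_{n\geqslant1}\Big(20i\,I+\frac{2\pi i}{n!}P_n\Big),\qquad P_n=\begin{pmatrix}0&n\\0&1\end{pmatrix}.
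\]
Then $\|A-20i\|\leqslant4\pi$, so $A$ has no real spectrum. Since $P_n^2=P_n$, the $n$th block of $T(t)$ is $\e^{20it}\big(I+(\e^{2\pi it/n!}-1)P_n\big)$. Hence $\|T(j!)\|\leqslant1+4\pi$ and $\|T(j!/2)\|\geqslant2j$ for all $j\geqslant1$. The zero solution is unstable, although \eqref{lower} gives $\limsup\kappa(t)>0$ for every $r(0)\neq0$.

\subsection*{Example 5 (Invertibility)}

In $\R^4$ let
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad r(0)=(x_1,x_2,x_3,x_4)^{\mathrm T}.
\]
If $x_2\neq0$ and $\rho=(x_3^2+x_4^2)^{1/2}\neq0$, the trajectory is an unbounded circular helix with
\[
\kappa(t)\equiv\frac{\rho}{\rho^2+x_2^2},\qquad\tau(t)\equiv\frac{|x_2|}{\rho^2+x_2^2}.
\]
So invertibility cannot be omitted from Theorem \ref{thm curv}(1) or Theorem \ref{thm tors}(1). The same example shows that \cite[Theorem 1.1(1)]{W2}, which is stated for all matrices, needs an additional hypothesis in dimension four.

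\section{Conclusion}\label{sec con}

For invertible generators on a Hilbert space, eventual lower bounds on curvature over an open set of initial values give stability and rates of decay for all solutions whose curvature is defined. For groups without real spectrum, these bounds characterize stability and decay. Torsion gives sufficient conditions of the same kind, with subexponential rates, outside one spectral case that must be excluded. No higher Frenet curvature gives such a criterion.

The space $H_2$ in the conclusion of Theorem \ref{thm curv} cannot be replaced by $H_1$. We have not determined whether $H_3$ is similarly optimal in Theorem \ref{thm tors}, or whether part (3) of that theorem holds for exponential rates under a suitable spectral assumption.

\appendix

\section{Proof of Lemma \ref{lem plan}}\label{app A}

Let $x,y\in H_\C$. The function $R(\xi)x$ is the Fourier transform of $\e^{-\omega t}T(t)x$, extended by zero to $t<0$. Plancherel's theorem for $T(t)$ and for its adjoint gives
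\[
\int_\R\|R(\xi)x\|^2\,d\xi\leqslant C\|x\|^2,\qquad\int_\R\|R(\xi)^*y\|^2\,d\xi\leqslant C\|y\|^2.
\]
Similarly, $\langle R(\xi)^3Qx,y\rangle$ is the Fourier transform of the continuous integrable function that equals $\frac12t^2\e^{-\omega t}\langle T(t)Qx,y\rangle$ for $t\geqslant0$ and vanishes for $t<0$. Since $Q$ commutes with $R(\xi)$,
\[
|\langle R(\xi)^3Qx,y\rangle|\leqslant\|QR(\xi)\|\,\|R(\xi)x\|\,\|R(\xi)^*y\|.
\]
By the Cauchy--Schwarz inequality, the integral of the right-hand side is at most $C\|x\|\|y\|\sup_\xi\|QR(\xi)\|$. Fourier inversion at $t=1$ proves the lemma.\qed

\section{Proof of Lemma \ref{lem amp}}\label{app B}

Extend $f$ by zero, and let $\hat f(p)=\int_0^{+\infty}\e^{-px}f(x)\,dx$. Put $\Phi=\hat f/\|f\|_{L^1}$, so that $|\Phi|\leqslant1$ on the closed right half-plane. Let $\zeta_0=1+5i$ and $\Delta=\{\zeta:|\zeta-\zeta_0|\leqslant1/2\}$. On $\Delta$ we have $\re\zeta\geqslant1/2$ and $|\zeta+\bar\zeta_0|\leqslant5/2$. We first show that
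\begin{equation}\label{AH}
\lim_{n\to\infty}\frac1n\log\max_{\zeta\in\Delta}|\Phi(n\zeta)|=0.
\end{equation}
This is a weak form of the Ahlfors--Heins theorem \cite{AH}, and it has a short direct proof. If it fails, there is $\eta>0$ such that $|\Phi(n\zeta)|\leqslant5^{-\eta n}$ on $\Delta$ for infinitely many $n$. For these $n$, the function
\[
\log|\Phi(n\zeta)|+\eta n\log\left|\frac{\zeta+\bar\zeta_0}{\zeta-\zeta_0}\right|
\]
is subharmonic and bounded above on $\{\re\zeta>0\}\setminus\Delta$. It is non-positive on the imaginary axis and on $\partial\Delta$, and hence on the whole region by the extended maximum principle. Put $\zeta=p/n$, with $p$ fixed and $\re p>0$, and let $n\to\infty$. Since $1/\zeta_0+1/\bar\zeta_0=1/13$, we obtain $|\Phi(p)|\leqslant\e^{-\eta\re p/13}$. By the Paley--Wiener theorem, $f$ vanishes almost everywhere on $(0,\eta/13)$. This contradiction proves \eqref{AH}.

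Now let $g=G_n^nf$ on $(0,+\infty)$. Then $\|g\|_{L^2}\leqslant4^n\|f\|_{L^2}$, and
\[
\hat g(n\zeta)=\Big(\frac{4}{\zeta+\bar\zeta_0}\Big)^n\hat f(n\zeta).
\]
For $\zeta\in\Delta$, split the integral defining $\hat g(n\zeta)$ at $x=3$ and apply the Cauchy--Schwarz inequality. This gives
\[
(8/5)^n|\hat f(n\zeta)|\leqslant|\hat g(n\zeta)|\leqslant\|g\|_{L^2(0,3)}+(4\e^{-3/2})^n\|f\|_{L^2}.
\]
Since $4\e^{-3/2}<1$ and $8/5>3/2$, the lemma follows from \eqref{AH}.\qed

\begin{thebibliography}{99}

\bibitem{AH} L. Ahlfors and M. Heins, Questions of regularity connected with the Phragm\'en--Lindel\"of principle, \emph{Ann. of Math.} 50 (1949), 341--346.

\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

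\bibitem{Gluck} H. Gluck, Higher curvatures of curves in Euclidean space, \emph{Amer. Math. Monthly} 73 (1966), 699--704.

\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{KR} R. R. Kallman and G.-C. Rota, On the inequality $\|f'\|^2\leqslant4\|f\|\cdot\|f''\|$, in \emph{Inequalities II}, Academic Press, 1970, 187--192.

\bibitem{McCluskey} C. C. McCluskey, On using curvature to demonstrate stability, \emph{Differ. Equ. Nonlinear Mech.} (2008), Article ID 745242.

\bibitem{W1} Y. Wang, H. Sun, Y. Song, Y. Cao and S. Zhang, Description of stability for two and three-dimensional linear time-invariant systems based on curvature and torsion, arXiv:1808.00290.

\bibitem{W2} Y. Wang, H. Sun, S. Huang and Y. Song, Description of stability for linear time-invariant systems based on the first curvature, \emph{Math. Methods Appl. Sci.} 43 (2020), 486--511; arXiv:1812.07384.

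\bibitem{W3} Y. Wang, H. Sun, Y. Cao and S. Zhang, Torsion discriminance for stability of linear time-invariant systems, arXiv:2001.00938.

\bibitem{Wrobel} V. Wrobel, Asymptotic behavior of $C_0$-semigroups in $B$-convex spaces, \emph{Indiana Univ. Math. J.} 38 (1989), 101--114.

\bibitem{Zabczyk} J. Zabczyk, A note on $C_0$-semigroups, \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} 23 (1975), 895--898.

\end{thebibliography}

\end{document}
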